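# Can a Rotorcraft Fly a Fast Finite-Time Position Loop? A Sharp Hölder Threshold under Constant Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rotorcraft steers its thrust by turning its body, so it can realize a commanded force with bounded torque only if the direction of that force is smooth enough. This article asks whether the Hölder-continuous observer and position controller of Wang, Hamrah, Sanyal and Glauser meet this requirement. We assume a constant disturbance force, a matrix gain proportional to the identity, and a nonvanishing nominal thrust with locally bounded second derivative. For all positive gains, almost every closed-loop trajectory can be flown with locally bounded thrust and torque, from a suitable initial attitude and angular velocity, if and only if the design parameter $p\in\,]1,2[$ satisfies $p\le 8/7$. We also find the exact Hölder exponent of the disturbance estimate for almost every initial error, in every dimension greater than one. With $q=p/(2(p-1))$, it equals $q$ if the observer gain matrix has real eigenvalues, and $q(q+3)/(2(q+1))$ otherwise.

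## I. Introduction

Most rotorcraft unmanned aerial vehicles produce thrust along one body axis. Their tracking controllers are usually hierarchical, as in Lee et al. [3]: a position loop commands a force, and an attitude loop turns the thrust axis toward it. The required torque depends on four time derivatives of the position [4]. Finite-time position loops are not Lipschitz, so it is unclear whether the vehicle can fly the motions they generate.

Wang et al. [1] combine a terminal sliding position controller with an extended state observer (ESO), built on a Hölder-continuous fast finite-time stable differentiator (HC-FFTSD). One parameter $p\in\,]1,2[$ sets all the fractional powers. The direction of the commanded force is passed to an attitude law that uses the reference angular acceleration. Whether this acceleration is bounded is not examined there. A companion article [2] tests the observer in flight.

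The scalar theory suggests that it is unbounded. Feng et al. [5] redesign terminal sliding control because the input blows up when the error crosses zero at nonzero speed. Wu et al. [6] restrict the fractional powers so that the input stays bounded when the sliding surfaces are reached in sequence. Shtessel et al. [7] design smooth second-order sliding modes for use in an outer guidance loop. For vector signals, Nagesh and Edwards [8] and López-Caamal and Moreno [9] establish convergence of super-twisting algorithms whose nonlinearities couple the components. At the actuator level, Ali et al. [10] characterize the thrust reversals that a propeller can produce with bounded motor torque. We know of no earlier determination of the smoothness of typical trajectories of such vector algorithms.

The contributions of this article, all for constant disturbances, are the following.

- We obtain the exact Hölder exponent of the disturbance estimate for almost every initial error in dimension $n\ge2$. It tends to infinity as $p\to1$. In dimension one, it is below $2$ on an open set for every $p$.
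- With an isotropic matrix gain and a regular, nonvanishing nominal thrust, we prove that almost every trajectory of the position loop is flyable exactly when $p\le8/7$. No separation between observer and controller speeds is assumed. The value $p=1.2$ simulated in [1] is above this threshold.

The number $8/7$ is what a count of powers on the sliding surface, of the kind in [6], would suggest. The difficulty is sufficiency. Typical trajectories do not reach that surface before they settle, and the observer may pass close to its singular set infinitely often. Our proofs use quadratic forms of the type introduced by Moreno and Osorio [11], and a rescaling modeled on McGehee's treatment of collisions [12].

Section II collects three lemmas, and Section III treats the differentiator. Section IV formulates the flight problem, which Section V solves. Section VI concludes.

## II. Preliminaries

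For $p\in\,]1,2[$, define
$$q=\frac{p}{2(p-1)}>1,\qquad \alpha=1-\frac1q=\frac{2-p}{p},\qquad \beta=\frac q{q+1}=\frac p{3p-2}. \tag{1}$$
Thus $p\le 8/7$ means $q\ge4$, or $\alpha\ge3/4$.

Let $\Phi(w)=w+|w|^{\alpha-1}w$. For $w\ne0$, its Jacobian $D\Phi(w)$ is symmetric, with eigenvalues between $\alpha|w|^{\alpha-1}$ and $1+|w|^{\alpha-1}$. With $\delta w=w_1-w_2$ and $w_1\neq0$, it follows that
$$\delta w^T\big(\Phi(w_1)-\Phi(w_2)\big)\ge\alpha\big(\max_i|w_i|\big)^{\alpha-1}|\delta w|^2, \tag{2}$$
$$|\Phi(w_1)-\Phi(w_2)|\le C\big(1+|w_1|^{\alpha-1}\big)|\delta w|. \tag{3}$$
For (3), use the mean value theorem if $|\delta w|\le|w_1|/2$, and $|w_i|\le3|\delta w|$ otherwise.

We write $s$ for the time remaining until the terminal time under discussion. The relation $X\lesssim Y$ means $X\le CY$ for all small $s>0$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Positive constants $c,C$ may depend on the trajectory unless stated otherwise.

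We use the chain rule in the following form. If $|D^i\Psi(w)|\lesssim|w|^{a-i}$ and $|w^{(i)}|\lesssim|w|\Delta^{-i}$ for $1\le i\le j$, then
$$|(\Psi(w))^{(j)}|\lesssim|w|^a\Delta^{-j}. \tag{4}$$

**Definition 1.** Let $k<\sigma\le k+1$, with $k\geq0$ an integer. A function on $[0,\infty[$ belongs to $\mathcal H^\sigma$ if it is $C^k$ and its $k$th derivative is locally Hölder with exponent $\sigma-k$. In particular, $\mathcal H^2$ requires a locally Lipschitz first derivative.

**Definition 2.** A vector function $F$ is *one-sided of order* $\mu$ if there is $c>0$ such that, for each $t$ with $s$ small, some unit vector $\nu$ satisfies $\nu^TF\ge cs^\mu$ throughout $[t-cs,t]$.

**Lemma 1 (Two rates).** Let $k>1$ and $\mu>k-1$. Let $W\ge0$ be locally Lipschitz for $s>0$, with $\dot W\le-cW^{1-1/k}+Cs^\mu$ almost everywhere on $\{W>0\}$. Then either $W\gtrsim s^k$ or $W\lesssim s^{\mu k/(k-1)}$.

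The next two lemmas concern a solution of
$$\dot w=F-\kappa_0\Phi(w),\qquad \kappa_0>0,\quad F\in C^1, \tag{5}$$
that satisfies $0<|w|\lesssim s^{q/\alpha}$.

**Lemma 2 (Lag).** Let $q>2$, $\gamma=(q-1)/(q-2)$ and $\mu\ge q-1$. If $|F|\lesssim s^q$ and $|\dot F|\lesssim|F|^\alpha+s^\mu$, then $|F|+|\dot w|\lesssim|w|^\alpha+s^{\mu\gamma}$.

**Lemma 3 (Miss distance).** If $F$ is one-sided of order $\mu>q-1$, then $w$ is one-sided of order $\mu/\alpha$.

The three lemmas are proved in the Appendix.

## III. Smoothness of the Hölder-Continuous Differentiator (HC-FFTSD)

For $k_1,k_2,k_3>0$ and $x,z\in\mathbb R^n$, the differentiator of [1] is
$$\dot x=-k_1\phi_1(x)+z,\qquad \dot z=-k_2\phi_2(x), \tag{6}$$
where $\phi_1(x)=k_3x+|x|^{\beta-1}x$ and $\phi_2=(D\phi_1)\phi_1$, both zero at $x=0$. The vector $z$ is the disturbance estimation error. The gain matrix has characteristic polynomial $\chi(-\lambda)$, where $\chi(\lambda)=\lambda^2-k_1\lambda+k_2$.

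**Theorem 1.** Let $n\ge2$. For almost every initial state, the solution of (6) reaches the origin at a finite time $T$ and stays there, and $x,z$ are linearly independent on $[0,T[$. Moreover, $z\in\mathcal H^\sigma$ and $z\notin\mathcal H^{\sigma'}$ for every $\sigma'>\sigma$, where
$$\sigma=\begin{cases}q,&k_1^2\ge4k_2,\\[1mm] \dfrac{q(q+3)}{2(q+1)},&k_1^2<4k_2.\end{cases} \tag{7}$$

**Proof.** Take $x(0),z(0)$ linearly independent, and let $[0,T[$ be the maximal interval on which $x\ne0$.

*Step 1: Reduction.* Define
$$r=|x|,\quad u=x/r,\quad \zeta=k_3r+r^\beta,\quad \ell=|x\wedge z|,\quad N=(\zeta^2+|z|^2)^{1/2},$$
$$A=\frac{u^Tz}{\zeta},\qquad B=\frac{\ell}{r\zeta},\qquad h=\beta+(1-\beta)\frac{k_3r}{\zeta}.$$
Then $|z|^2=\zeta^2(A^2+B^2)$ and $\phi_2=h\zeta^2u/r$. Introduce a new time by $d\xi=(\zeta/r)\,dt$, and denote $d/d\xi$ by a prime. From (6),
$$\begin{aligned}
r'&=(A-k_1)r,&\zeta'&=h(A-k_1)\zeta,&\ell'&=-k_1\ell,\\
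A'&=B^2-h\chi(A),&B'&=\big(hk_1-(1+h)A\big)B,&h'&=(h-\beta)(1-h)(A-k_1).
\end{aligned} \tag{8}$$
In particular, $\ell>0$ on $[0,T[$. The functions
$$V_\lambda=|z-\lambda\phi_1|^2+\chi(\lambda)\zeta^2=\zeta^2\big[(A-\lambda)^2+B^2+\chi(\lambda)\big]$$
are comparable to $N^2$ when $\chi(\lambda)>0$, and satisfy
$$V_\lambda'=-2\zeta^2\big[\lambda h(A-\lambda)^2+\lambda B^2+h(k_1-\lambda)\chi(\lambda)\big]. \tag{9}$$

The function $V_0$ is $C^1$ on the whole state space and is nonincreasing. Hence the solution is bounded, cannot leave the origin, and has $\zeta/r$ comparable to $\zeta^{-1/q}$. For small $\lambda>0$, (9) gives
$$\dot V_\lambda\le-cV_\lambda^{1-1/(2q)},\qquad \dot V_0\ge-CV_0^{1-1/(2q)}.$$
The first inequality shows that $T<\infty$, and that $T\to0$ as the initial state tends to zero.

If $z(T)\ne0$, then $r\asymp s=T-t$, so $\xi$ stays bounded and $\ell(T)>0$. This contradicts $x(T)=0$. Therefore $z(T)=0$, and $\xi\to\infty$ because $\ell\to0$. Integrating the two inequalities up to $T$, and using the definition of $h$, we obtain
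$$N\asymp s^q,\qquad \int_0^\infty(h-\beta)\,d\xi=(1-\beta)k_3T<\infty. \tag{10}$$

*Step 2: Close passages.* Suppose that $(A,B)$ is unbounded. Choose $t_i\to T$ with $\epsilon_i=\zeta_i/|z_i|\to0$, where the subscript denotes the value at $t_i$. Put $\Lambda_i=r_i/|z_i|$, which tends to zero, and
$$X_i(\vartheta)=x(t_i+\Lambda_i\vartheta)/r_i,\qquad Z_i(\vartheta)=z(t_i+\Lambda_i\vartheta)/|z_i|.$$
While $|X_i|\le K$, with $K\ge1$, we have $\zeta\le K\zeta_i$ and $|\phi_2|\le K\zeta_i^2/r_i$. Thus $dX_i/d\vartheta=Z_i+O(K\epsilon_i)$ and $dZ_i/d\vartheta=O(K\epsilon_i^2)$. Uniformly on bounded intervals,
$$Z_i=Z_i(0)+o(1),\qquad X_i=u_i+\vartheta Z_i(0)+o(1). \tag{11}$$
Evaluation at $\vartheta=4$ shows that $\sup A=+\infty$. Also, $X_i^TZ_i$ changes sign on $[-2,2]$, so the times $t_i$ can be chosen with $x_i\perp z_i$.

*Step 3: The case $k_1^2\ge4k_2$.* We claim that $(A,B)$ is bounded and $\limsup A<k_1$. If $A<k_1/2$ at all times, this follows from Step 2. Otherwise $A\ge k_1/2$ from some time on, because $A'>0$ at $A=k_1/2$. Then $B'\le-(1-h)k_1B/2$, so $B\to0$. By (8), $\limsup A$ is at most the larger root of $\chi$, which is less than $k_1$.

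The limit set of $(A,B,h)$ is compact and invariant. It cannot contain $(0,0,\beta)$, since the solution through that point has $A\to-\infty$. Hence $|z|\asymp\zeta$. With (10), this gives
$$|z|\asymp s^q,\qquad r\asymp s^{q+1}. \tag{12}$$

*Step 4: The case $k_1^2<4k_2$.* Now $\chi$ has a positive minimum. Let $a=\beta k_1/(1+\beta)$ and $E=e^{2a\xi}V_a$. Since $a=\beta(k_1-a)$, (9) yields
$$\frac{E'}E=\frac{2a(1-h)(A-a)^2-2(h-\beta)(k_1-a)\chi(a)}{(A-a)^2+B^2+\chi(a)}. \tag{13}$$
By (10), $E$ has a limit in $]0,\infty]$. From $e^{-k_1\xi}\asymp\ell\asymp B\zeta^{1+1/\beta}$ we also have
$$E\asymp B^{-2\beta/(1+\beta)}\big[(A-a)^2+B^2+\chi(a)\big].$$

If the limit is finite, $(A,B)$ stays in a compact subset of $\{B>0\}$, and (13) gives $\int(A-a)^2d\xi<\infty$. Barbalat's lemma, applied twice, gives $A\to a$ and $A'\to0$. So $(A,B,h)$ converges to the equilibrium $(a,B_*,\beta)$ of (8), where $B_*^2=\beta\chi(a)$.

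The Jacobian there is block triangular. Its $(A,B)$ block has trace $\beta(k_1-2a)>0$ and determinant $2(1+\beta)B_*^2>0$. The remaining eigenvalue is $-(1-\beta)(k_1-a)<0$. The stable manifold is therefore a curve. Since $(x,z)\mapsto(A,B,h)$ is a submersion on independent pairs, the corresponding initial states form a null set, which we discard.

Thus $E\to\infty$, and $\theta:=\ell/N^{1+1/\beta}\asymp E^{-(1+\beta)/(2\beta)}\to0$. Set $Q=\chi(A)+B^2$, $G=B^2/Q$ and $V=V_{k_1/2}=\zeta^2Q$. Equation (9) and the identity $(\zeta A)'=\zeta(B^2-k_2h)$ give
$$V'/V=-k_1h-k_1(1-h)G,\qquad \big(A/\sqrt Q\big)'=G\sqrt Q+O(1). \tag{14}$$
As $A/\sqrt Q$ is bounded, so are the integrals of $G\sqrt Q$ over unit intervals.

Next, $G=\ell^2/(r^2V)\asymp\theta^2Q^{1/\beta}$. Separating the cases $Q\le\theta^{-\beta}$ and $Q>\theta^{-\beta}$ gives $G\lesssim\theta+\theta^{\beta/2}G\sqrt Q$. Hence
$$\int_\xi^{\xi+1}G\lesssim\max_{[\xi,\xi+1]}\theta^{\beta/2}\longrightarrow0. \tag{15}$$
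By (14), $\xi^{-1}\ln V\to-\beta k_1$, and so $\xi^{-1}\ln\theta\to-(1-\beta)k_1/2$. Now (15) shows that $G$ is integrable. With (10) and (14), we get $V\asymp e^{-\beta k_1\xi}\asymp\ell^\beta$. Consequently,
$$\ell\asymp s^{2q+2},\qquad r\ge\ell/|z|\gtrsim s^{q+2}. \tag{16}$$

If $(A,B)$ were bounded, then $G\to0$, so $B\to0$ and eventually $A'\le-c$, a contradiction. Step 2 therefore applies. At its times $t_i$ with $x_i\perp z_i$, we have $|z_i|\asymp s_i^q$, $r_i\asymp s_i^{q+2}$ and $\Lambda_i\asymp s_i^2$.

*Step 5: Regularity.* Let $\Delta=r/s^q$, extended by zero after $T$. By (10), $\Delta\lesssim s$ and $\Delta$ is Lipschitz. For every $j\ge1$,
$$|x^{(j)}|\lesssim r\Delta^{-j},\qquad |z^{(j)}|\lesssim r^{2\beta-1}\Delta^{1-j}. \tag{17}$$
This follows by induction from (4) and (6), because $|z|$, $r^\beta$ and $r^{2\beta-1}\Delta$ are all $\lesssim s^q=r/\Delta$.

We have $r^{2\beta-1}=(s^q\Delta)^{(q-1)/(q+1)}$. Moreover, $s\asymp\Delta$ under (12), and $s\lesssim\Delta^{1/2}$ under (16). In both cases, (17) gives $|z^{(j)}|\lesssim\Delta^{\sigma-j}$.

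Let $k<\sigma\le k+1$. The derivatives of $z$ up to order $k$ tend to zero at $T$. If $|t-t'|\le c\Delta(t)$ with $c$ small, the bound for $j=k+1$ gives
$$|z^{(k)}(t)-z^{(k)}(t')|\le C|t-t'|^{\sigma-k}.$$
Otherwise $\Delta(t)+\Delta(t')\le C|t-t'|$, and the bound for $j=k$ gives the same inequality. Thus $z\in\mathcal H^\sigma$.

*Step 6: Sharpness.* Suppose that $z\in\mathcal H^{\sigma'}$ with $\sigma'>\sigma$. In the first case, $z=0$ after $T$ implies $\dot z=O(s^{\sigma'-1})$, whereas (12) gives $|\dot z|\asymp s^{q-1}$.

In the second case, $r_i^{2\beta-1}\asymp\Lambda_i^{\sigma-1}$, and (11) gives
$$-\frac{u_i^T\dot z(t_i+\Lambda_i\vartheta)}{k_2\beta\,r_i^{2\beta-1}}\longrightarrow(1+\vartheta^2)^{\beta-1}\quad\text{uniformly on }[-1,1].$$
By Taylor's theorem, the left side is within $O(\Lambda_i^{\sigma'-\sigma})$ of a polynomial of bounded degree. The limit is not a polynomial, which is a contradiction. ∎

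**Corollary 1 (One-sidedness).** For almost every initial state, $|z|\lesssim s^q$, $|\dot z|\lesssim s^{q-1}$, and $z$ is one-sided of order $q+1$.

**Proof.** The bounds follow from (6) and (10). Fix a small $\varepsilon>0$. If $|z(t)|\ge\varepsilon s^q$, take $\nu=z(t)/|z(t)|$ and use the bound on $\dot z$.

Otherwise (12) is excluded, so (16) holds. By (10) and $|\dot r|\lesssim s^q$, we have $r\asymp s^{q+1}$ on $[t-cs,t]$ for small $c$. Let $\nu$ point along the component of $z(t)$ orthogonal to $x(t)$. Then $\nu^Tx(t)=0$ and $\nu^Tz(t)=\ell/r\asymp s^{q+1}$. With $s$ frozen, the pair $(\nu^Tx/s,\ \nu^Tz)$ solves a linear system whose coefficients are $O(1/s)$ on this interval. After decreasing $c$, we have $\nu^Tz\ge\nu^Tz(t)/2$ throughout it. ∎

**Remark 1 (Effect of dimension).** By (7), $\ddot z$ is bounded for almost all initial states exactly when $p\le4/3$ in the first case, and $p\le1+1/\sqrt{17}$ in the second. For $n=1$, an open set of solutions has $x(t_1)=0\ne z(t_1)$ at some $t_1$. There $|\dot z|$ is comparable to $|t-t_1|^{2\beta-1}$, so the exponent is at most $2\beta<2$.

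## IV. Problem Formulation

### A. System kinematics and dynamics

Let $b^d$ be the desired position and $b$ the position tracking error. Let $R\in\mathrm{SO}(3)$ be the attitude and $\Omega$ the angular velocity. With mass $m$, inertia $J$, thrust $f$ and torque $\tau$, the vehicle obeys
$$m\ddot b=\varphi^0-fR\mathbf e_3,\qquad \dot R=R\Omega^\times,\qquad J\dot\Omega=J\Omega\times\Omega+\tau+\tau_D. \tag{18}$$
Here $\varphi^0=mg\mathbf e_3-m\ddot b^d+\varphi_D$ is the nominal thrust, and $\varphi_D,\tau_D$ are the disturbances.

### B. Estimation and tracking error dynamics

With $y=\dot b+\kappa\Phi(b)$, the force commanded in [1, Proposition 3] is
$$\varphi=mg\mathbf e_3-m\ddot b^d+\widehat\varphi_D+k_{TD}L_T\Phi(y)+k_{TP}L_Tb+m\kappa D\Phi(b)\dot b. \tag{19}$$
We make three assumptions.

- (A1) The force $\varphi_D$ is constant, and $\tau_D$ is locally bounded.
- (A2) All gains are positive, and $L_T$ is a multiple of the identity, as in the simulations of [1].
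- (A3) The nominal thrust $\varphi^0$ belongs to $\mathcal H^2$ and never vanishes.

Let $x$ be the ESO sliding variable, called $\psi_t$ in [1], and let $z=(\varphi_D-\widehat\varphi_D)/m$. Under (A1), the pair $(x,z)$ obeys (6) with $n=3$ [1, proof of Theorem 2]. The remaining ESO state does not affect $\varphi$.

Write $k_{TD}L_T=m\,dI$ and $k_{TP}L_T=mPI$, with scalars $d,P>0$. Setting $fR\mathbf e_3=\varphi$ gives the position loop
$$\dot y=z-Pb-d\,\Phi(y),\qquad \dot b=y-\kappa\Phi(b). \tag{20}$$
As in the stability analysis of [1], closed-loop trajectories are the solutions of the continuous system (6), (20). Along them, $\varphi=\varphi^0-m\ddot b$.

**Definition 3.** A closed-loop trajectory is *flyable* if (18) has a solution on $[0,\infty[$ with the same $b$ and with locally bounded $f$ and $\tau$. The initial attitude and angular velocity may be chosen freely.

## V. Flyability of the Fast Finite-Time Position Loop

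Fix an observer trajectory with the properties in Theorem 1 and Corollary 1. Let $w$ denote either $y$ or $b$. It obeys (5), with $(F,\kappa_0)=(z-Pb,d)$ or $(y,\kappa)$, respectively. Write $M=\|(y,b)\|=(|y|^2+P|b|^2)^{1/2}$.

### A. Settling and exceptional initial errors

**Proposition 1.** The distance $\|\delta\|$ between two solutions of (20) is nonincreasing. Each solution has a first time $S\ge T$ at which $M=0$, and it vanishes thereafter. With $s=S-t$:

1. $M\lesssim s^q$, uniformly over the solutions with $S=T$.
2. If $S>T$, then $M\asymp s^q$.
3. Each of $y,b$ is either *free*, meaning $|w|\asymp s^q$, or *driven*, meaning $|w|\lesssim s^{q/\alpha}$.

**Proof.** The coupling terms cancel, so
$$\frac12\frac{d}{dt}\|\delta\|^2=-d\,\delta y^T\delta\Phi(y)-P\kappa\,\delta b^T\delta\Phi(b)\le0. \tag{21}$$
Similarly, with constants depending only on the parameters,
$$-|z|-C(M+M^\alpha)\le\dot M\le|z|-cM^\alpha. \tag{22}$$
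The right inequality gives $S<\infty$, and $M\gtrsim s^q$ when $S>T$. The left one bounds $M$ backward from $S$, uniformly when $S=T$. It then gives $\bar M\le C(s^{q+1}+s\bar M^\alpha)$ for $\bar M=\max_{[t,S]}M$, whence $M\lesssim s^q$. The last assertion is Lemma 1 with $W=|w|$ and $k=\mu=q$. ∎

**Proposition 2.** For almost every $(y(0),b(0))$:

(a) $y$ and $b$ do not vanish on $[0,S[$;

(b) if $S=T$, both are driven;

(c) $\varphi$ does not vanish on $[0,S[$.

**Proof.** On the open set of initial errors for which $y,b\ne0$ on $[0,t_0]$, the flow to time $t_0$ is a $C^1$ diffeomorphism onto its image. We may therefore discard null sets of states at countably many times $t_0$.

(a) Let $t_1<S$ be the first zero of $y$ or $b$, where we may assume $t_1>0$. Since $(z,y,b)(t_1)\ne0$, one of three cases occurs at $t_1$:

- $y=0$ and $z\ne Pb$. Set $w=y$ and $w^*\equiv0$.
- $b=0$ and $y\ne0$. Set $w=b$ and $w^*\equiv0$.
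- $y=0$ and $z=Pb\ne0$. Set $w=b$ and $w^*(t)=z(t)/P$.

In each case $w(t_1)=w^*(t_1)$, and either $w(t_1)\ne0$ or $\dot w(t_1)\ne0$. Given $\varepsilon>0$, there is thus a rational $t_0<t_1$ with
$$\int_{t_0}^{t_1}\big(1+|w|^{\alpha-1}\big)\,dt\le\varepsilon.$$

Take two such solutions, with hitting times $t_1,t_2$, that have the same case, the same $t_0$, and the same value of the other variable at $t_0$. By (3) and (21),
$$|\delta w(t_1)-\delta w(t_0)|\le C\varepsilon|\delta w(t_0)|,$$
where $C$ depends only on the parameters. Fix $\varepsilon\le1/(2C)$. For states in a bounded set,
$$|\delta w(t_0)|\le2|w_2(t_1)-w^*(t_1)|\le C'|t_1-t_2|,$$
because $w_2-w^*$ is Lipschitz and vanishes at $t_2$. The possible values of $w(t_0)$ thus lie in a Lipschitz image of a subset of $\mathbb R$, which is null in $\mathbb R^3$. Fubini's theorem proves (a).

(b) Consider solutions with $S=T$, and put $\rho=|w|^{1/q}$. Then
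$$\dot\rho=-\frac{\kappa_0}q+\frac1q|w|^{-\alpha-1}w^T(F-\kappa_0w),\qquad |F-\kappa_0w|\lesssim s^q. \tag{23}$$
Wherever $\rho\ge\kappa_0s/q$, this gives $\dot\rho\ge-\kappa_0/q-Cs$. Integrating up to the next time at which $\rho=\kappa_0s/q$, we obtain $\rho\le\kappa_0s/q+Cs^2$. This bound holds for both variables, uniformly over the solutions.

By (2) and (21), the distance between two such solutions decays at rate at least $(q-1)/s-C$. With $s_0=T-t_0$, it follows that
$$\|\delta(t)\|\le C(s/s_0)^{q-1}\|\delta(t_0)\|.$$

Suppose that both solutions satisfy $|w|\ge\varepsilon s^q$ on $[t_0,T[$. Then (23) gives
$$|\delta\dot\rho|\le C_\varepsilon s^{1-q}\|\delta\|\le C_\varepsilon s_0^{1-q}\|\delta(t_0)\|.$$
Integrating up to $T$, where $\delta\rho=0$, and using $|w|=\rho^q$, we find
$$\big||w_1(t_0)|-|w_2(t_0)|\big|\le C_\varepsilon s_0\|\delta(t_0)\|,$$
with $C_\varepsilon$ independent of $t_0$. For small $s_0$, two such states that differ only in the length of $w$ must coincide. By Fubini's theorem in polar coordinates, these states form a null set. A countable union over $\varepsilon$ and $t_0$ covers all solutions with a free variable.

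(c) On $\{y\ne0,\ b\ne0\}$, the force $\varphi$ is a $C^1$ function of $(t,y,b)$. Its derivative $\partial\varphi/\partial y=m(d\,D\Phi(y)+\kappa D\Phi(b))$ is invertible, so its zero set is a four-dimensional $C^1$ manifold. Flowing back to time zero within $\{y\ne0,\ b\ne0\}$ is a $C^1$ map where it is defined. It sends this manifold to a null subset of $\mathbb R^6$. ∎

### B. The threshold

**Theorem 2.** Assume (A1)–(A3).

1. If $p\le8/7$, then for almost every initial error $(x,z,y,b)(0)\in\mathbb R^{12}$ we have $b\in\mathcal H^4$, and the trajectory is flyable with positive thrust.
2. If $p>8/7$, there is a nonempty open set of initial errors whose trajectories are not flyable.

**Proof of part 1.** Here $q\ge4$, so $\sigma\ge14/5$ and $z\in\mathcal H^2$. By Fubini's theorem, it suffices to treat a solution satisfying Proposition 2. By (a), $b$ is of class $\mathcal H^4$ on compact subintervals of $[0,S[$.

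*Step 1: Three sufficient inequalities.* Put $F=z-Pb$. We will show that
$$|F|\lesssim|y|^{2/3},\qquad|\dot F|\lesssim|y|^{1/3},\qquad|y|\lesssim|b|^{3/4}. \tag{24}$$
Assume this for now. Differentiate (20), and use (4) with $\Delta=|y|^{1/3}$ for $y$ and $\Delta=|b|^{1/4}$ for $b$. Since $\alpha\ge3/4$, we obtain successively
$$\begin{aligned}
|\dot y|&\lesssim|y|^{2/3},&|\dot b|&\lesssim|b|^{3/4},\\
|\ddot y|&\lesssim|\dot F|+|y|^{\alpha-1/3}\lesssim|y|^{1/3},&|\ddot b|&\lesssim|\dot y|+|b|^{\alpha-1/4}\lesssim|b|^{1/2},\\
|y^{(3)}|&\lesssim|\ddot F|+|y|^{\alpha-2/3}\lesssim1,&|b^{(3)}|&\lesssim|\ddot y|+|b|^{\alpha-1/2}\lesssim|b|^{1/4},
\end{aligned}$$
and finally $|b^{(4)}|\lesssim|y^{(3)}|+|b|^{\alpha-3/4}\lesssim1$. The first three derivatives of $b$ tend to zero at $S$, so $b\in\mathcal H^4$.

To prove (24), note that Proposition 1 and Corollary 1 give $|F|+|y|\lesssim s^q$ and $|\dot F|+|\dot y|\lesssim s^{q-1}$.

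*Step 2: The observer settles first.* If $S>T$, then $F=-Pb$ near $S$, and at least one variable is free. If the other is driven, its forcing has size $\asymp s^q$. Since $(q-1)\gamma>q$, Lemma 2 with $\mu=q-1$ shows that the driven variable is $\gtrsim s^{q/\alpha}$. In all cases, therefore, $|y|,|b|\gtrsim s^{4q/3}$. This implies (24).

*Step 3: Both settle together.* If $S=T$, both variables are driven. Since $q/\alpha>q+1$, we have $b=o(s^{q+1})$. By Corollary 1, $F$ is one-sided of order $q+1$. Two applications of Lemma 3 give
$$|y|\gtrsim s^{(q+1)/\alpha},\qquad |b|\gtrsim s^{(q+1)/\alpha^2}.$$
Apply Lemma 2 to $y$ with $\mu=q-1$, and then to $b$ with $\mu=(q-1)\gamma$. This gives
$$|F|+|\dot y|\lesssim|y|^\alpha+s^{(q-1)\gamma},\qquad |y|\lesssim|b|^\alpha+s^{(q-1)\gamma^2}.$$
Thus (24) follows from the three inequalities
$$(q-1)\gamma\ge\frac{2(q+1)}{3\alpha},\qquad q-1\ge\frac{q+1}{3\alpha},\qquad (q-1)\gamma^2\ge\frac{3(q+1)}{4\alpha^2}.$$
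The second holds because $\alpha(q-1)/(q+1)\ge9/20$. With $v=q-4\ge0$, the first and third follow from
$$3(q-1)^3-2q(q+1)(q-2)=1+5v+5v^2+v^3>0,$$
$$4(q-1)^5-3(q+1)q^2(q-2)^2=12(1-v+v^2)+24v^3+9v^4+v^5>0.$$

*Step 4: Construction of the flight.* The force $\varphi=\varphi^0-m\ddot b$ lies in $\mathcal H^2$. It never vanishes, by Proposition 2(c) and (A3). Set $f=|\varphi|$ and $e=\varphi/f$, and solve
$$\dot R=(e\times\dot e)^\times R,\qquad R(0)\mathbf e_3=e(0).$$
Then $R\mathbf e_3=e$ at all times, and $\Omega=R^T(e\times\dot e)$ is locally Lipschitz. The torque determined by (18) is locally bounded. ∎

**Proof of part 2.** Here $q<4$. Choose $\varepsilon>0$ with $\kappa\varepsilon<d\varepsilon^\alpha$. When $z=0$ and $|y|=\varepsilon|b|>0$,
$$\frac d{dt}\big(|y|-\varepsilon|b|\big)\le-(d\varepsilon^\alpha-\kappa\varepsilon)|b|^\alpha+C|b|,$$
which is negative for small $|b|$. Hence a small solution with $|y|<\varepsilon|b|$ at time $T$ keeps this property until $S$. The direction of $b$ then moves at speed at most $\varepsilon$.

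Take a small nonzero $b_0\perp\varphi^0(0)$. Consider the open set of initial errors sufficiently close to $(0,0,0,b_0)$ with $x(0),z(0)$ independent. For these, $(y,b)$ stays close to $(0,b_0)$ on $[0,T]$, and $S>T$ is small by (22). So the angle between $b(t)$ and the line spanned by $\varphi^0(S)$ stays bounded away from zero. Equations (20) and (22) give
$$|\varphi^0(S)\times b|\asymp|b|\asymp s^q,\qquad|\ddot b|\lesssim s^{q-2}. \tag{25}$$

Suppose that such a trajectory is flyable. Then $e=R\mathbf e_3\in\mathcal H^2$, and (18) gives $e\times\varphi^0=m\,e\times\ddot b$ almost everywhere. The left side lies in $\mathcal H^2$ and vanishes after $S$. It is therefore $O(s^2)$, and $e(S)$ is parallel to $\varphi^0(S)$.

Since $e=e(S)+O(s)$, we obtain $e(S)\times\ddot b=O(s^2+s^{q-1})$. Integrating twice from $S$ gives
$$e(S)\times b=O(s^4+s^{q+1})=o(s^q),$$
which contradicts (25). ∎

**Remark 2 (Componentwise feedback).** Part 1 depends on the radial form of $\Phi$. If $\Phi$ acts on each component separately, then on an open set of initial errors $b_1$ crosses zero with $y_1\ne0$. The term $|b_1|^{\alpha-1}\dot b_1$ makes the thrust unbounded, for every $p\in\,]1,2[$. This is the classical singularity discussed in [5].

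**Remark 3 (The exceptional set).** The same scalar behavior occurs in (20) when all initial errors lie on one line, so "almost every" cannot be replaced by "every". An ESO initialized at the exact position and velocity has $x(0)=0$, and is also outside the scope of Theorem 1. If $z(0)\ne0$, it has the singularity of Remark 1 at $t=0$.

## VI. Conclusion

Under (A1)–(A3), the fast finite-time position loop of [1] is flyable for almost all initial errors exactly when $p\le8/7$, whatever the gains. The proof rests on a description of how the vector differentiator settles, which also gives the exact smoothness of its disturbance estimate for almost all initial errors. For $p=1.2$, an open set of trajectories cannot be realized exactly by any attitude controller with bounded torque. The bounds obtained for $p\le8/7$ depend on the trajectory. Time-varying disturbance forces, anisotropic gains and transients of the attitude loop are not treated here.

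## Appendix

**Proof of Lemma 1.** Put $Y=W^{1/k}-Ks^{\mu/(k-1)}$, where $K^{k-1}=2C/c$. Where $Y>0$, we have $\dot W\le-(c/2)W^{1-1/k}$. Since $\mu/(k-1)>1$, it follows that $\dot Y\le-c/(4k)$ there, once $s$ is small. If $Y\le0$ at some such time, it remains so, which gives the second alternative. Otherwise, integration up to the terminal time gives $Y\ge cs/(4k)$, which is the first. ∎

**Proof of Lemma 2.** Let $W=\max\{|\dot w|-|F|/2,\,0\}$, so that $W\le|\dot w|\lesssim s^q$. Where $W>0$, we have $|F|\le2|\dot w|$ and $\kappa_0|w|^\alpha\le3|\dot w|$. Differentiating (5) gives, almost everywhere on this set,
$$\dot W\le\tfrac32|\dot F|-\kappa_0\alpha|w|^{\alpha-1}|\dot w|\le C|\dot w|^\alpha+Cs^\mu-c|\dot w|^{2-1/\alpha}.$$
Here $2-1/\alpha=1-1/(q-1)<\alpha$, so the last term absorbs the first for small $s$. Lemma 1 applies with $k=q-1$, and its first alternative is excluded by $W\lesssim s^q$. Hence $W\lesssim s^{\mu\gamma}$. The result follows from $|\dot w|\le|F|/2+W$ and $|F|\le|\dot w|+C|w|^\alpha$. ∎

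**Proof of Lemma 3.** Fix $t$, freeze $s$, and take $\nu$ and the interval $[t-cs,t]$ from Definition 2. On this interval, $\eta=\nu^Tw$ satisfies
$$\dot\eta\ge cs^\mu-\kappa_0\big(1+|w|^{\alpha-1}\big)\eta.$$
While $\eta<0$, the bound $|w|^{\alpha-1}\gtrsim s^{-1/\alpha}$ gives $\dot\eta\ge cs^\mu+c_1s^{-1/\alpha}|\eta|$. So $\eta$ becomes nonnegative within a time $O(s^{1/\alpha}\ln(1/s))=o(s)$.

For $\eta\ge0$, we have $|w|^{\alpha-1}\eta\le\eta^\alpha$. With $c_2$ small, this gives $\dot\eta\ge cs^\mu/2$ whenever $0\le\eta\le c_2s^{\mu/\alpha}$. Thus $\eta$ reaches the level $c_2s^{\mu/\alpha}$ within a further time $O(s^{\mu/(q-1)})=o(s)$, and does not fall below it on the interval. For small $s$, we conclude that $\eta\ge c_2s^{\mu/\alpha}$ on $[t-cs/2,t]$. ∎

## References

[1] N. Wang, R. Hamrah, A. K. Sanyal and M. N. Glauser, "Geometric active disturbance rejection control of rotorcraft on SE(3) with fast finite-time stability," arXiv:2306.08090, 2023.

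[2] N. Wang, R. Hamrah, A. K. Sanyal and M. N. Glauser, "Geometric extended state observer on SE(3) with fast finite-time stability: Theory and validation on a rotorcraft aerial vehicle," arXiv:2307.08762, 2023.

[3] T. Lee, M. Leok and N. H. McClamroch, "Geometric tracking control of a quadrotor UAV on SE(3)," *IEEE Conference on Decision and Control*, 2010.

[4] D. Mellinger and V. Kumar, "Minimum snap trajectory generation and control for quadrotors," *IEEE International Conference on Robotics and Automation*, 2011.

[5] Y. Feng, X. Yu and Z. Man, "Non-singular terminal sliding mode control of rigid manipulators," *Automatica*, vol. 38, 2002.

[6] Y. Wu, X. Yu and Z. Man, "Terminal sliding mode control design for uncertain dynamic systems," *Systems & Control Letters*, vol. 34, 1998.

[7] Y. B. Shtessel, I. A. Shkolnikov and A. Levant, "Smooth second-order sliding modes: Missile guidance application," *Automatica*, vol. 43, 2007.

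[8] I. Nagesh and C. Edwards, "A multivariable super-twisting sliding mode approach," *Automatica*, vol. 50, 2014.

[9] F. López-Caamal and J. A. Moreno, "Qualitative differences of two classes of multivariable super-twisting algorithms," *IEEE Conference on Decision and Control*, 2015.

[10] A. Ali, C. Gabellieri and A. Franchi, "Exact thrust-reversal limits of a bidirectional propeller under bounded motor torque," arXiv:2608.06991, 2026.

[11] J. A. Moreno and M. Osorio, "Strict Lyapunov functions for the super-twisting algorithm," *IEEE Transactions on Automatic Control*, vol. 57, 2012.

[12] R. McGehee, "Double collisions for a classical particle system with nongravitational interactions," *Commentarii Mathematici Helvetici*, vol. 56, 1981.
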